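# A SHORT PROOF OF BOOTSTRAP VALIDITY FOR BURES–WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

Kroshnin, Spokoiny and Suvorikova bounded the Kolmogorov distance between the law of the error of an empirical Bures–Wasserstein barycenter and its multiplier bootstrap version. This note derives their result, for both the Frobenius norm and the Bures–Wasserstein distance, from four short lemmas. The geometric estimates all come from the resolvent identity. The probabilistic estimates all come from a comparison with one fixed Gaussian law. A smallness condition in the original theorems turns out to be unnecessary, and a slip in the Bures–Wasserstein statement is corrected.

*MSC2020 subject classifications:* Primary 62F40.

*Keywords and phrases:* Bures–Wasserstein barycenter, multiplier bootstrap, resolvent identity, Gaussian comparison.

## 1. Introduction

Denote by $\mathbb H(d)$ the Hermitian $d\times d$ matrices with the scalar product $\langle X,Y\rangle=\operatorname{tr}XY$, and by $\mathbb H_+(d)$ and $\mathbb H_{++}(d)$ the positive semi-definite and positive definite ones. The Bures–Wasserstein distance on $\mathbb H_+(d)$ is given by
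$$d_{\mathrm B}^2(Q,S)=\operatorname{tr}Q+\operatorname{tr}S-2\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}.$$

The data $S_1,\dots,S_n$ are independent with a common law $P$ on $\mathbb H_+(d)$, where $\mathbb E\operatorname{tr}S<\infty$ and $P(\mathbb H_{++}(d))>0$. The weights $u_1,\dots,u_n\ge0$ are i.i.d., independent of the data, with mean and variance one. The population, empirical and bootstrap barycenters $Q_*$, $Q_n$, $Q_u$ are measurable minimizers over $\mathbb H_+(d)$ of
$$\mathbb E\,d_{\mathrm B}^2(\cdot,S),\qquad \sum_i d_{\mathrm B}^2(\cdot,S_i),\qquad \sum_i u_i\,d_{\mathrm B}^2(\cdot,S_i),$$
respectively. The matrix $Q_*$ is unique and positive definite [Kroshnin et al., 2021a, Theorem 2.1].

Let $\rho$ be either the Frobenius distance or $d_{\mathrm B}$, and let $\mathbb P_u$ denote probability given the data. The quantity to be bounded is
$$\mathcal D\stackrel{\rm def}{=}\sup_{z\ge0}\big|\mathbb P_u\{\rho(Q_u,Q_n)\le z\}-\mathbb P\{\rho(Q_n,Q_*)\le z\}\big|.$$

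### 1.1. Background and goal

A bound on $\mathcal D$ justifies bootstrap confidence balls for $Q_*$. Non-asymptotic bounds are the main results, Theorems 4.1 and 4.2, of Kroshnin et al. [2021b], cited below as [KSS]. Their proof passes through fifteen auxiliary statements. It also imports the differential calculus of transport maps from Kroshnin et al. [2021a], and the Gaussian comparison and anti-concentration theorems of Götze et al. [2019].

A later revision, cited as [KSS′], recasts the argument for general $M$-estimators. It expands both estimators around the population point, which introduces an additive error term. Both versions need a stability lemma for the anti-concentration constant of the random bootstrap covariance. Our goal is a proof of the theorems of [KSS] that uses none of these auxiliary results.

### 1.2. Contribution of this note

Two observations shorten the argument.

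First, the resolvent identity expresses the difference of two transport maps *exactly* as a positive operator applied to the difference of their base points. This operator is visibly monotone in the base points. That fact localizes the barycenter, linearizes both the barycenter and the distance, and controls the passage from $Q_*$ to $Q_n$.

Second, two Gaussian norms can be compared with a constant depending on only *one* of the covariances. Both worlds can therefore be compared with the same deterministic law, and no stability lemma is needed. Since all linearization errors are relative, the same comparison also replaces anti-concentration.

Theorem 4.2 below contains Theorem 4.1 of [KSS] as printed. It contains their Theorem 4.2 in the form that their proof gives: an operator present in that proof is missing from the printed statement, and is restored in [KSS′]. Remark 4.3 gives the details, and Appendix A shows that the literal statement is false.

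Several ingredients have earlier sources.

- The overall chain of approximations is that of [KSS], and the condition number $\theta$ below appears in [KSS′].
- Formula (2.2) is the classical integral for the geometric mean of $Q^{-1}$ and $S$; see Kubo and Ando [1980]. Bhatia et al. [2018] bound the Hessian of the same objective.
- The localization step is the usual one for self-concordant losses; compare Ostrovskii and Bach [2021] and Lemma B.1 of Kroshnin et al. [2021a].
- Lemma 3.1 is a one-sided variant of Corollary 2.3 of Götze et al. [2019] and follows their plan of combining interpolation with a density bound. That bound is due to them; see also Bobkov et al. [2020]. We include a short proof.

### 1.3. The proof in brief

For $Q\succ0$ and $S\succcurlyeq0$ the transport map is
$$T_Q^S=S^{1/2}(S^{1/2}QS^{1/2})^{-1/2}S^{1/2},$$
with the inverse taken on the range of $S$. It satisfies $T_Q^SQT_Q^S=S$. Let $\boldsymbol{dT}_Q^S$ be its derivative in $Q$, and put $\boldsymbol A_Q=(-\frac12\boldsymbol{dT}_Q^Q)^{1/2}$. To treat both distances together, set $\boldsymbol L_Q=\boldsymbol I$ in the Frobenius case and $\boldsymbol L_Q=\boldsymbol A_Q$ when $\rho=d_{\mathrm B}$. The two worlds are described by the following objects.

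$$\begin{array}{l|l}
\text{Real world}&\text{Bootstrap world}\\ \hline
T_i=T_{Q_*}^{S_i}-I,\quad \overline T_n=\frac1n\sum T_i&\hat T_i=T_{Q_n}^{S_i}-I,\quad \overline T_u=\frac1n\sum u_i\hat T_i\\
\boldsymbol F=-\mathbb E\,\boldsymbol{dT}_{Q_*}^{S},\quad \boldsymbol F_n=-\frac1n\sum\boldsymbol{dT}_{Q_*}^{S_i}&\hat{\boldsymbol F}=-\frac1n\sum\boldsymbol{dT}_{Q_n}^{S_i},\quad \hat{\boldsymbol F}_u=-\frac1n\sum u_i\boldsymbol{dT}_{Q_n}^{S_i}\\
\boldsymbol\Sigma=\mathbb E\,T_1\otimes T_1,\quad \boldsymbol\Sigma_n=\frac1n\sum T_i\otimes T_i&\hat{\boldsymbol\Sigma}=\frac1n\sum\hat T_i\otimes\hat T_i\\
Z\sim\mathcal N(0,\boldsymbol\Xi),\quad\boldsymbol\Xi=\boldsymbol F^{-1}\boldsymbol\Sigma\boldsymbol F^{-1}&\hat Z\sim\mathcal N(0,\hat{\boldsymbol\Xi}),\quad\hat{\boldsymbol\Xi}=\hat{\boldsymbol F}^{-1}\hat{\boldsymbol\Sigma}\hat{\boldsymbol F}^{-1}\\
\boldsymbol L=\boldsymbol L_{Q_*},\quad \boldsymbol K=\boldsymbol L\boldsymbol\Xi\boldsymbol L&\hat{\boldsymbol L}=\boldsymbol L_{Q_n},\quad\hat{\boldsymbol K}=\hat{\boldsymbol L}\hat{\boldsymbol\Xi}\hat{\boldsymbol L}\\
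Y_n=\sqrt n\|\boldsymbol L\boldsymbol F^{-1}\overline T_n\|_F,\quad W=\|\boldsymbol LZ\|_F&Y_u=\sqrt n\|\hat{\boldsymbol L}\hat{\boldsymbol F}^{-1}\overline T_u\|_F,\quad\hat W=\|\hat{\boldsymbol L}\hat Z\|_F
\end{array}$$

Write $\mathsf k(X,Y)$ for the Kolmogorov distance between the laws of $X$ and $Y$. Laws of bootstrap variables are conditional on the data. The proof follows the chain
$$\sqrt n\rho(Q_n,Q_*)\approx Y_n\approx W\approx\hat W\approx Y_u\approx\sqrt n\rho(Q_u,Q_n).$$
The outer links come from Lemmas 2.2 and 3.2, and the middle one from Lemma 3.1. The remaining two are hypotheses of the theorem.

Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms, and $\kappa(M)=\|M\|\|M^{-1}\|$. The symbol $\mathtt C$ denotes absolute constants.

## 2. Geometry of barycenters through resolvents

For positive semi-definite matrices or operators, write $M\approx_aN$ if $e^{-a}N\preccurlyeq M\preccurlyeq e^aN$. This relation is preserved by non-negative linear combinations, inverses and square roots. The indices add along a chain. With $c=e^a-1$ the relation gives $cN\pm(M-N)\succcurlyeq0$, and hence
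$$\|M-N\|\le c\|N\|,\qquad\|M-N\|_F\le c\|N\|_F.\tag{2.1}$$
The second bound holds because the product of the two matrices $cN\pm(M-N)$ has non-negative trace.

*An exact difference formula.* Fix $S\succcurlyeq0$. For $Q\succ0$ and $t>0$ put
$$R_t(Q)=S^{1/2}(S^{1/2}QS^{1/2}+t^2I)^{-1}S^{1/2}.$$
Then $0\preccurlyeq R_t(Q)\preccurlyeq Q^{-1}$, since $B(B^*B+t^2I)^{-1}B^*\preccurlyeq I$ for $B=Q^{1/2}S^{1/2}$. The formula $x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}dt$, applied on the range of $S$, gives
$$T_Q^S=\frac2\pi\int_0^\infty R_t(Q)\,dt.\tag{2.2}$$
For $Q,Q'\succ0$ define a self-adjoint operator on $\mathbb H(d)$ by
$$\boldsymbol D^S_{Q,Q'}X=\frac1\pi\int_0^\infty\big(R_t(Q)XR_t(Q')+R_t(Q')XR_t(Q)\big)\,dt.$$
Its quadratic form is
$$\langle\boldsymbol D^S_{Q,Q'}X,X\rangle=\frac2\pi\int_0^\infty\operatorname{tr}\big(R_t(Q)XR_t(Q')X\big)\,dt\ge0.\tag{2.3}$$

**LEMMA 2.1 (Differences of transport maps).** *Let $Q,Q'\succ0$ and $X=Q'-Q$.*

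*(a) If $Q'\preccurlyeq cQ$ with $c\ge1$, then $\boldsymbol D^S_{Q,Q'}\succcurlyeq c^{-1}\boldsymbol D^S_{Q,Q}$. If $Q'\approx_aQ$, then*
$$T^S_{Q'}\approx_aT^S_Q,\qquad\boldsymbol D^S_{Q,Q'}\approx_a\boldsymbol D^S_{Q,Q},\qquad\boldsymbol D^S_{Q',Q'}\approx_{2a}\boldsymbol D^S_{Q,Q}.$$

*(b) $T^S_Q-T^S_{Q'}=\boldsymbol D^S_{Q,Q'}X$. In particular, $\boldsymbol{dT}^S_Q$ exists and equals $-\boldsymbol D^S_{Q,Q}$.*

*(c) The gradient of $d_{\mathrm B}^2(\cdot,S)$ at $Q$ is $I-T_Q^S$. Moreover, even for singular $Q'\succcurlyeq0$,*
$$d_{\mathrm B}^2(Q',S)-d_{\mathrm B}^2(Q,S)=-\langle T_Q^S-I,X\rangle+\int_0^1s\,\langle\boldsymbol D^S_{Q,Q+sX}X,X\rangle\,ds.\tag{2.4}$$

PROOF. (a) If $Q'\preccurlyeq cQ$ and $c\ge1$, then $S^{1/2}Q'S^{1/2}+t^2I\preccurlyeq c(S^{1/2}QS^{1/2}+t^2I)$. Inverting gives $R_t(Q')\succcurlyeq c^{-1}R_t(Q)$. The expression $\operatorname{tr}(RXR'X)$ is non-decreasing in each of $R,R'\succcurlyeq0$, so all the claims follow from (2.2) and (2.3).

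(b) The resolvent identity reads $R_t(Q)-R_t(Q')=R_t(Q)XR_t(Q')$. Average it with its adjoint and integrate. By (a), $\boldsymbol D^S_{Q,Q'}\to\boldsymbol D^S_{Q,Q}$ as $Q'\to Q$, which identifies the derivative.

(c) The gradient of $\operatorname{tr}M^{1/2}$ at $M\succ0$ is $\frac12M^{-1/2}$. Applying this on the range of $S$ gives the first claim. By (b), for $0\le s<1$,
$$\frac{d}{ds}d_{\mathrm B}^2(Q+sX,S)=\langle I-T_Q^S,X\rangle+s\langle\boldsymbol D^S_{Q,Q+sX}X,X\rangle.$$
Integrate, using the continuity of $d_{\mathrm B}^2$ at $s=1$. □

From $T_Q^SQT_Q^S=S$, and from (2.3) with $R_t(Q)\preccurlyeq Q^{-1}$, we get
$$\|T_Q^S\|_F^2\le\|Q^{-1}\|\operatorname{tr}S,\qquad\|\boldsymbol{dT}_Q^S\|\le\|Q^{-1}\|\,\|T_Q^S\|.\tag{2.5}$$
Thus $\boldsymbol\Sigma$ and $\boldsymbol F$ are finite. Also $\boldsymbol F\succ0$, because the form (2.3) is positive definite when $S\succ0$.

Differentiating $T_Q^SQT_Q^S=S$ in $Q$ at $Q=S$ shows that $\boldsymbol A_Q^{-2}X=2(QX+XQ)$. This operator has the quadratic form $4\operatorname{tr}(XQX)$. Therefore
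$$\|\boldsymbol A_Q\|^2=\frac1{4\lambda_{\min}(Q)},\qquad\kappa(\boldsymbol A_Q)=\sqrt{\kappa(Q)},\qquad Q'\approx_aQ\ \Rightarrow\ \boldsymbol L_{Q'}^2\approx_a\boldsymbol L_Q^2.\tag{2.6}$$

*Linearization of a weighted barycenter.* For $Q\succ0$ and an operator $\boldsymbol G\succ0$ set
$$\beta(Q,\boldsymbol G)=\|Q\|\max_{X\ne0}\frac{\operatorname{tr}(Q^{-1}XQ^{-1}X)}{\langle\boldsymbol GX,X\rangle},\qquad\theta(Q,\boldsymbol G)=\kappa(\boldsymbol L_Q\boldsymbol G^{-1/2}).\tag{2.7}$$
The next lemma is deterministic. It will be used once in each world.

**LEMMA 2.2 (Linearization).** *Let $w_i\ge0$, and let $Q_w$ be any minimizer of $\sum_iw_id_{\mathrm B}^2(\cdot,S_i)$ over $\mathbb H_+(d)$. Put*
$$\overline T=\frac1n\sum_iw_i(T_Q^{S_i}-I),\qquad\boldsymbol G_w=\frac1n\sum_iw_i\boldsymbol D_{Q,Q}^{S_i},\qquad f=\|\boldsymbol G^{-1/2}\boldsymbol G_w\boldsymbol G^{-1/2}-\boldsymbol I\|,$$
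*and $Y=\|\boldsymbol L_Q\boldsymbol G^{-1}\overline T\|_F$. If $f+4\beta(Q,\boldsymbol G)\|\overline T\|_F\le\varepsilon\le\frac12$, then*
$$Q_w\approx_\varepsilon Q\qquad\text{and}\qquad|\rho(Q_w,Q)-Y|\le\mathtt C\,\theta(Q,\boldsymbol G)\,\varepsilon\,Y.$$

PROOF. We omit the arguments of $\beta$ and $\theta$. Let $X=Q_w-Q$ and $q=\|Q^{-1/2}XQ^{-1/2}\|_F$, so that $Q+sX\preccurlyeq(1+q)Q$ for $s\in[0,1]$. The objective at $Q_w$ is at most its value at $Q$. Summing (2.4) with the weights and using Lemma 2.1(a), we obtain
$$\frac{1-f}{2(1+q)}\langle\boldsymbol GX,X\rangle\le\langle\overline T,X\rangle.$$
Here $\langle\boldsymbol GX,X\rangle\ge\|Q\|q^2/\beta$ and $\|X\|_F\le\|Q\|q$. Hence
$$\frac q{1+q}\le\frac{2\beta\|\overline T\|_F}{1-f}\le\frac{\varepsilon-f}{2(1-f)}\le\frac\varepsilon2.$$
It follows that $q\le2\varepsilon/3\le1-e^{-\varepsilon}$, and so $Q_w\approx_\varepsilon Q$.

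In particular $Q_w\succ0$, so the gradient of the objective vanishes at $Q_w$. By Lemma 2.1(b) this means that
$$\overline T=\boldsymbol DX,\qquad\text{where}\quad\boldsymbol D=\frac1n\sum_iw_i\boldsymbol D^{S_i}_{Q,Q_w}\approx_\varepsilon\boldsymbol G_w\approx_{2\varepsilon}\boldsymbol G.$$
With $\boldsymbol M=\boldsymbol L_Q\boldsymbol G^{-1/2}$ we can write
$$\boldsymbol L_QX-\boldsymbol L_Q\boldsymbol G^{-1}\overline T=\boldsymbol M\big(\boldsymbol G^{1/2}\boldsymbol D^{-1}\boldsymbol G^{1/2}-\boldsymbol I\big)\boldsymbol M^{-1}\,\boldsymbol L_Q\boldsymbol G^{-1}\overline T.$$
Thus $\big|\|\boldsymbol L_QX\|_F-Y\big|\le\theta(e^{3\varepsilon}-1)Y$, which settles the Frobenius case. For the other case, (2.4) with $S=Q$ and Lemma 2.1(a) give $d_{\mathrm B}^2(Q_w,Q)\approx_\varepsilon\|\boldsymbol A_QX\|_F^2$. Since $\theta\ge1$, the claim follows. □

## 3. Gaussian approximation with a fixed reference law

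For a finite sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ let
$$\Lambda_r^2(\lambda)=\sum_{j\ge r}\lambda_j^2,\qquad\varkappa(\lambda)=\big(\Lambda_1(\lambda)\Lambda_2(\lambda)\big)^{-1/2}.$$
If $\lambda$ is the spectrum of $\boldsymbol K$, put $\varkappa(\boldsymbol K)=\varkappa(\lambda)$ and $\gamma(\boldsymbol K)=\varkappa(\boldsymbol K)\operatorname{tr}\boldsymbol K\ge1$. We assume that $\boldsymbol K$ has rank at least two. Otherwise $\varkappa(\boldsymbol K)=\infty$, and the bounds here and in [KSS] are void. Recall that $W$ is the norm of a centred Gaussian vector with covariance $\boldsymbol K$.

**LEMMA 3.1 (One-sided comparison).** *If $W'$ is the norm of a centred Gaussian vector with an arbitrary covariance $\boldsymbol K'$, then*
$$\mathsf k(W',W)\le\mathtt C\varkappa(\boldsymbol K)\|\boldsymbol K'-\boldsymbol K\|_1.$$

PROOF. Let $V_\mu=\sum_j\mu_jg_j^2$, where the $g_j$ are independent standard normal variables, $\mu$ is non-negative and non-increasing, and $\mu_2>0$.

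*The density of $V_\mu$ is at most $\mathtt C\varkappa(\mu)$.* Write $\Lambda_r=\Lambda_r(\mu)$. Suppose first that $\mu_2^2\ge\Lambda_2^2/2$, so that also $\mu_1^2\ge\Lambda_1^2/3$. The ellipse $\{\mu_1x^2+\mu_2y^2\le z\}$ has area $\pi z/\sqrt{\mu_1\mu_2}$. Hence the density of $\mu_1g_1^2+\mu_2g_2^2$ is at most $1/(2\sqrt{\mu_1\mu_2})\le\varkappa(\mu)$. Adding independent summands preserves this bound.

Otherwise $\Lambda_3^2\ge\Lambda_2^2/2$. The sum of $\mu_i^2\mu_j^2\mu_k^2$ over ordered triples of distinct indices is at least $\Lambda_1^2\Lambda_2^2\Lambda_3^2$. Let $\varphi$ be the characteristic function of $V_\mu$. Keeping only the terms in $t^2$ and $t^6$ gives
$$|\varphi(t)|^{-4}=\prod_j(1+4t^2\mu_j^2)\ge4t^2\Lambda_1^2(1+t^4\Lambda_2^4).$$
The substitution $v=t\Lambda_2$ yields $\int|\varphi|\le\mathtt C\varkappa(\mu)$, and Fourier inversion gives the density bound.

*Interpolation.* Let $\lambda,\lambda'$ be the ordered spectra of $\boldsymbol K,\boldsymbol K'$. Lidskii's inequality [Bhatia, 1997, Chapter III] states that $\ell=\sum_j|\lambda_j'-\lambda_j|\le\|\boldsymbol K'-\boldsymbol K\|_1$. We may assume $\ell\le\Lambda_1(\lambda)/2$, since otherwise $\varkappa(\lambda)\ell\ge\frac12$. The sequence $\mu(s)=(1-s)\lambda+s\lambda'$ then satisfies $\Lambda_1(\mu(s))\ge\Lambda_1(\lambda)/2$ and $\Lambda_2(\mu(s))\ge(1-s)\Lambda_2(\lambda)$. Consequently
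$$\varkappa(\mu(s))\le\sqrt2\,(1-s)^{-1/2}\varkappa(\lambda),\qquad 0\le s<1.\tag{3.1}$$

Let $h$ be a smooth function decreasing from $1$ to $0$ across a bounded interval. Multiplying the $\chi_1^2$ density by its argument produces the $\chi_3^2$ density. So, with an independent $U\sim\chi_2^2$,
$$\Big|\frac{\partial}{\partial\mu_j}\mathbb Eh(V_\mu)\Big|=|\mathbb E\,g_j^2h'(V_\mu)|=|\mathbb E\,h'(V_\mu+\mu_jU)|\le\mathtt C\varkappa(\mu),$$
where we used the density bound and $\int|h'|=1$. The right side of (3.1) is integrable in $s$. Hence $|\mathbb Eh(V_{\lambda'})-\mathbb Eh(V_\lambda)|\le\mathtt C\varkappa(\lambda)\ell$. Finally, let $h$ decrease to the indicator of $(-\infty,z^2]$. □

**LEMMA 3.2 (Relative errors).** *If $X,Y\ge0$ are random variables with $\mathbb P\{|X-Y|>\eta Y\}\le\delta$, then*
$$\mathsf k(X,W)\le\mathsf k(Y,W)+\delta+\mathtt C\gamma(\boldsymbol K)\eta.$$

PROOF. As $\gamma(\boldsymbol K)\ge1$, we may assume $\eta\le\frac12$. For every $z$,
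$$\mathbb P\{(1+\eta)Y\le z\}-\delta\le\mathbb P\{X\le z\}\le\mathbb P\{(1-\eta)Y\le z\}+\delta.$$
Replace $Y$ by $W$ at the cost $\mathsf k(Y,W)$, and apply Lemma 3.1 with $\boldsymbol K'=(1\pm\eta)^2\boldsymbol K$. □

## 4. Non-asymptotic validity of the multiplier bootstrap

From now on $\beta=\beta(Q_*,\boldsymbol F)$ and $\theta=\theta(Q_*,\boldsymbol F)$. In the notation of [KSS], $\beta=\|Q_*\|/\lambda_{\min}(\boldsymbol\xi)$. Define
$$\begin{aligned}r_n&=\|\boldsymbol F^{-1/2}\boldsymbol F_n\boldsymbol F^{-1/2}-\boldsymbol I\|+4\beta\|\overline T_n\|_F,\\ r_u&=\|\hat{\boldsymbol F}^{-1/2}\hat{\boldsymbol F}_u\hat{\boldsymbol F}^{-1/2}-\boldsymbol I\|+108\beta\|\overline T_u\|_F.\end{aligned}$$
We first bound $\mathcal D$ for an individual sample.

**THEOREM 4.1 (Bound for a fixed sample).** *For every sample with $r_n\le\frac12$, both $Q_n$ and $\hat{\boldsymbol F}$ are positive definite, and for all $a,b\ge0$*
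$$\begin{aligned}\mathcal D\le{}&\mathsf k(Y_n,W)+\mathsf k(Y_u,\hat W)+\mathbb P\{r_n>a\}+\mathbb P_u\{r_u>b\}+\mathtt C\theta\gamma(\boldsymbol K)(a+b)\\&+\mathtt C\varkappa(\boldsymbol K)\|\boldsymbol L\|^2\|\boldsymbol F^{-1}\|^2E_n,\end{aligned}$$
*where $E_n=\|\boldsymbol\Sigma_n-\boldsymbol\Sigma\|_1+r_n(\operatorname{tr}\boldsymbol\Sigma+d)$.*

PROOF. Since $\theta\gamma(\boldsymbol K)\ge1$, we may assume $a,b\le\frac12$.

*Real world.* On the event $\{r_n\le a\}$, Lemma 2.2 applies with $(Q,\boldsymbol G)=(Q_*,\boldsymbol F)$, $w_i=1$ and $\varepsilon=a$. By Lemma 3.2,
$$\mathsf k\big(\sqrt n\rho(Q_n,Q_*),W\big)\le\mathsf k(Y_n,W)+\mathbb P\{r_n>a\}+\mathtt C\theta\gamma(\boldsymbol K)a.\tag{4.1}$$

*Bootstrap world.* Fix a sample with $r=r_n\le\frac12$. Lemma 2.2, Lemma 2.1(a) and (2.6) give
$$Q_n\approx_rQ_*,\qquad\hat T_i+I\approx_rT_i+I,\qquad\hat{\boldsymbol F}\approx_{2r}\boldsymbol F_n\approx_{2r}\boldsymbol F,\qquad\hat{\boldsymbol L}^2\approx_r\boldsymbol L^2.\tag{4.2}$$
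Also $\boldsymbol F_n\succcurlyeq\boldsymbol F/2$. Comparing the three factors in the definition of $\beta$, we find
$$\beta(Q_n,\hat{\boldsymbol F})\le e^r\cdot e^{2r}\cdot2e^{2r}\beta\le27\beta.$$
Likewise $\theta(Q_n,\hat{\boldsymbol F})\le\mathtt C\theta$, because $\theta^2$ is the ratio of the largest to the smallest value of $\langle\boldsymbol L^2X,X\rangle/\langle\boldsymbol FX,X\rangle$.

On $\{r_u\le b\}$, Lemma 2.2 therefore applies with $(Q,\boldsymbol G)=(Q_n,\hat{\boldsymbol F})$, $w_i=u_i$ and $\varepsilon=b$. We use Lemma 3.2 under $\mathbb P_u$, *with the same $W$*, and obtain
$$\mathsf k\big(\sqrt n\rho(Q_u,Q_n),W\big)\le\mathsf k(Y_u,\hat W)+\mathsf k(\hat W,W)+\mathbb P_u\{r_u>b\}+\mathtt C\theta\gamma(\boldsymbol K)b.\tag{4.3}$$

*Covariances.* By (2.1) and (4.2), $\|\hat T_i-T_i\|_F\le\mathtt Cr\|T_i+I\|_F$. Hence
$$\|\hat T_i\otimes\hat T_i-T_i\otimes T_i\|_1\le\|\hat T_i-T_i\|_F\big(\|\hat T_i\|_F+\|T_i\|_F\big)\le\mathtt Cr\big(\|T_i\|_F^2+d\big).$$
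Averaging over $i$ and using $\operatorname{tr}\boldsymbol\Sigma_n\le\operatorname{tr}\boldsymbol\Sigma+\|\boldsymbol\Sigma_n-\boldsymbol\Sigma\|_1$, we get
$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_1\le\mathtt CE_n.\tag{4.4}$$

Put $\boldsymbol B=\boldsymbol L\boldsymbol F^{-1}$, $\hat{\boldsymbol B}=\hat{\boldsymbol L}\hat{\boldsymbol F}^{-1}$ and $m=\|\boldsymbol L\|\|\boldsymbol F^{-1}\|$. Again by (2.1) and (4.2), $\|\hat{\boldsymbol B}-\boldsymbol B\|\le\mathtt Crm$ and $\|\hat{\boldsymbol B}\|\le\mathtt Cm$. Thus each term on the right of
$$\hat{\boldsymbol K}-\boldsymbol K=\hat{\boldsymbol B}(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\hat{\boldsymbol B}^*+(\hat{\boldsymbol B}-\boldsymbol B)\boldsymbol\Sigma\hat{\boldsymbol B}^*+\boldsymbol B\boldsymbol\Sigma(\hat{\boldsymbol B}-\boldsymbol B)^*$$
has nuclear norm at most $\mathtt Cm^2E_n$. Lemma 3.1 gives $\mathsf k(\hat W,W)\le\mathtt C\varkappa(\boldsymbol K)m^2E_n$. Adding (4.1) and (4.3) completes the proof. □

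We now state the assumptions of [KSS]. In the real world they require, for all $\mathrm x\ge0$,
$$\begin{aligned}
&(T)&&\mathbb P\{\|\overline T_n\|_F>\varepsilon_T(\mathrm x)\}\le\delta_T(\mathrm x),\\
&(F)&&\mathbb P\{\|\boldsymbol F^{-1/2}\boldsymbol F_n\boldsymbol F^{-1/2}-\boldsymbol I\|>\varepsilon_F(\mathrm x)\}\le\delta_F(\mathrm x),\\
&(\Sigma)&&\mathbb P\{\|\boldsymbol\Sigma_n-\boldsymbol\Sigma\|>\varepsilon_\Sigma(\mathrm x)\}\le\delta_\Sigma(\mathrm x),\\
&(Z)&&\mathsf k(Y_n,W)\le\Delta_Z.
\end{aligned}$$
In the bootstrap world, for all $\mathrm x,\mathrm s\ge0$, the following must hold with probabilities at least $1-\alpha_{\hat T}(\mathrm s)$, $1-\alpha_{\hat F}(\mathrm s)$ and $1-\alpha_{\hat Z}(\mathrm s)$, respectively:
$$\begin{aligned}
&(\hat T)&&\mathbb P_u\{\|\overline T_u\|_F>\varepsilon_{\hat T}(\mathrm x;\mathrm s)\}\le\delta_{\hat T}(\mathrm x;\mathrm s),\\
&(\hat F)&&\mathbb P_u\{\|\hat{\boldsymbol F}^{-1/2}\hat{\boldsymbol F}_u\hat{\boldsymbol F}^{-1/2}-\boldsymbol I\|>\varepsilon_{\hat F}(\mathrm x;\mathrm s)\}\le\delta_{\hat F}(\mathrm x;\mathrm s),\\
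&(\hat Z)&&\mathsf k(Y_u,\hat W)\le\Delta_{\hat Z}(\mathrm s).
\end{aligned}$$
These functions are combined as follows. Each assumption keeps its own parameter, so the arguments $\mathrm x,\mathrm y,\mathrm s$ become vectors.
$$\begin{aligned}
\varepsilon_\eta&=2\sqrt{\kappa(\boldsymbol F)}\,(\varepsilon_F+4\beta\varepsilon_T),&\delta_\eta&=\delta_F+\delta_T,\\
\varepsilon_{\hat\eta}&=6\sqrt{\kappa(\boldsymbol F)}\,(\varepsilon_{\hat F}+108\beta\varepsilon_{\hat T}),&\delta_{\hat\eta}&=\delta_{\hat F}+\delta_{\hat T},\\
\varepsilon_\Xi&=d^2\varepsilon_\Sigma+\varepsilon_\eta(\operatorname{tr}\boldsymbol\Sigma+d),&\delta&=\delta_\eta+\delta_\Sigma,\qquad\hat\alpha=\alpha_{\hat T}+\alpha_{\hat F}+\alpha_{\hat Z}.
\end{aligned}$$

**THEOREM 4.2 (Bootstrap validity for both distances).** *Suppose that the seven assumptions hold and $\varepsilon_\eta(\mathrm y)\le1$. Then, with probability at least $1-\delta(\mathrm y)-\hat\alpha(\mathrm s)$,*
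$$\mathcal D\le\mathtt C\,\frac{\varkappa(\boldsymbol K)\|\boldsymbol L\|^2}{\lambda_{\min}^2(\boldsymbol F)}\,\varepsilon_\Xi(\mathrm y)+\Omega+\hat\Omega(\mathrm s),$$
*where*
$$\begin{aligned}\Omega&=\Delta_Z+\inf_{\mathrm x}\big\{\delta_\eta(\mathrm x)+\mathtt C\kappa(\boldsymbol L)\gamma(\boldsymbol K)\varepsilon_\eta(\mathrm x)\big\},\\
\hat\Omega(\mathrm s)&=\Delta_{\hat Z}(\mathrm s)+\inf_{\mathrm x}\big\{\delta_{\hat\eta}(\mathrm x;\mathrm s)+\mathtt C\kappa(\boldsymbol L)\gamma(\boldsymbol K)\varepsilon_{\hat\eta}(\mathrm x;\mathrm s)\big\}.\end{aligned}$$

Frobenius norm. *Here $\boldsymbol K=\boldsymbol\Xi$ and $\|\boldsymbol L\|=\kappa(\boldsymbol L)=1$.*

Bures–Wasserstein distance. *Here $\boldsymbol K=\boldsymbol A\boldsymbol\Xi\boldsymbol A$ with $\boldsymbol A=\boldsymbol A_{Q_*}$, while $\|\boldsymbol L\|^2=1/(4\lambda_{\min}(Q_*))$ and $\kappa(\boldsymbol L)=\sqrt{\kappa(Q_*)}$.*

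PROOF. Fix $\mathrm x$ and $\mathrm x'$. With the stated probability, the three bootstrap inequalities hold at $(\mathrm x';\mathrm s)$, and
$$r_n\le\varepsilon_\eta(\mathrm y)/2\le\tfrac12,\qquad\|\boldsymbol\Sigma_n-\boldsymbol\Sigma\|_1\le d^2\varepsilon_\Sigma(\mathrm y).$$
On this event $E_n\le\varepsilon_\Xi(\mathrm y)$. Apply Theorem 4.1 with
$$a=\frac{\varepsilon_\eta(\mathrm x)}{2\sqrt{\kappa(\boldsymbol F)}},\qquad b=\frac{\varepsilon_{\hat\eta}(\mathrm x';\mathrm s)}{6\sqrt{\kappa(\boldsymbol F)}}.$$
Then $\mathbb P\{r_n>a\}\le\delta_\eta(\mathrm x)$ and $\mathbb P_u\{r_u>b\}\le\delta_{\hat\eta}(\mathrm x';\mathrm s)$. Since $\theta\le\kappa(\boldsymbol L)\sqrt{\kappa(\boldsymbol F)}$, this is the claim with $\mathrm x,\mathrm x'$ in place of the infima. The resulting bound is deterministic and the distribution function of $\mathcal D$ is right-continuous, so we may pass to the infima. □

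**REMARK 4.3 (Relation to the printed statements).** The theorems of [KSS] also require $\varepsilon_\Xi(\mathrm y)$ to be small, and they restrict $\mathrm x$ in both infima. Neither restriction is needed here.

In the Bures–Wasserstein case, the proofs of Lemmas 3.2 and 3.3 of [KSS] work with the Gaussian vectors $\boldsymbol AZ$ and $\boldsymbol A_{Q_n}\hat Z$. The printed statements omit these operators in two places.

1. Assumptions $(Z)$ and $(\hat Z)$ are printed only with $\boldsymbol L=\hat{\boldsymbol L}=\boldsymbol I$, but are used in the form given above. With the printed assumptions alone the theorem is false; see Appendix A.
2. The coefficient in $\Omega$ and $\hat\Omega$ is printed as $\sqrt{\kappa(Q_*)}\,\gamma(\boldsymbol\Xi)$, whereas the argument there produces $\sqrt{\kappa(Q_*)}\,\gamma(\boldsymbol A\boldsymbol\Xi\boldsymbol A)$, as above.

On both points our formulation agrees with Proposition 3.2 of [KSS′]. Since $\gamma(\boldsymbol A\boldsymbol\Xi\boldsymbol A)\le\kappa(\boldsymbol A)^2\gamma(\boldsymbol\Xi)$ and $\kappa(\boldsymbol A)\le\theta\sqrt{\kappa(\boldsymbol F)}$, Theorem 4.1 also gives the printed coefficient multiplied by $\theta^2$. We do not claim it without this factor.

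## 5. Sub-exponential case

Theorem 4.1 also yields the rate in Theorem D.12 of [KSS]. As in [KSS′], the weights may be sub-exponential. In this section $c$ denotes constants depending only on $d$, $P$ and the law of the weights. We use two standard results.

*Bernstein's inequality* [Vershynin, 2018, Theorem 2.8.1]. If $\xi_i$ are independent centred real variables with $\|\xi_i\|_{\psi_1}\le b_i$, then with probability at least $1-2e^{-x}$
$$\Big|\sum_i\xi_i\Big|\le\mathtt C\Big(\big(x\textstyle\sum_ib_i^2\big)^{1/2}+x\max_ib_i\Big).$$

*The Berry–Esseen bound* [Raič, 2019, Theorem 1.1]. Let $X_i$ be independent centred vectors in $\mathbb R^p$ whose covariances sum to the identity. On every measurable convex set, the law of $\sum_iX_i$ differs from the standard Gaussian law by at most $(42p^{1/4}+16)\sum_i\mathbb E|X_i|^3$.

**COROLLARY 5.1 (Rate).** *Let $d\ge2$, let $\boldsymbol\Sigma$ be invertible, and let $\operatorname{tr}S$ and $u_1$ have finite $\psi_1$-norms. For either distance, all $n\ge2$ and all $\mathrm s\ge0$,*
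$$\mathcal D\le c\sqrt{\frac{\mathrm s+\ln n}{n}}\qquad\text{with probability at least }1-e^{-\mathrm s}.$$

PROOF. Put $t=\mathrm s+\ln n$, $\omega=\sqrt{t/n}$ and $v_i=1+\operatorname{tr}S_i$. Since $\mathcal D\le1$, we may assume that $\omega$ is smaller than a suitable constant.

The first-order condition at $Q_*$ gives $\mathbb ET_i=0$. By (2.5), the squared norms of $T_i$ and $\boldsymbol{dT}_{Q_*}^{S_i}$ are at most $cv_i$. Apply Bernstein's inequality to each coordinate, and a union bound to $\max_iv_i$. This gives $\mathbb P\{r_n>c\omega\}\le1/n$ and, with probability at least $1-e^{-\mathrm s}$,
$$r_n+E_n\le c\omega,\qquad\sum_iv_i\le cn,\qquad\max_iv_i\le ct.$$

Fix such a sample. By (4.2) and (2.5), the squared norms of $\hat T_i$ and $\boldsymbol{dT}_{Q_n}^{S_i}$ are at most $cv_i$. Since $\sum_i\hat T_i=0$, both $\overline T_u$ and $\hat{\boldsymbol F}_u-\hat{\boldsymbol F}$ are linear in the centred weights $u_i-1$. Bernstein's inequality with $x=\ln n$ gives $\mathbb P_u\{r_u>c\omega\}\le c/n$.

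By (4.4), $\hat{\boldsymbol\Sigma}\succcurlyeq\boldsymbol\Sigma/2$. The Berry–Esseen bound, applied to ellipsoids after standardization, gives
$$\mathsf k(Y_n,W)\le cn^{-1/2},\qquad\mathsf k(Y_u,\hat W)\le cn^{-3/2}\sum_iv_i^{3/2}\le c\omega.$$
Take $a=b=c\omega$ in Theorem 4.1. □

## REFERENCES

Rajendra Bhatia. *Matrix Analysis*. Springer, 1997.

Rajendra Bhatia, Tanvi Jain, and Yongdo Lim. Strong convexity of sandwiched entropies and related optimization problems. arXiv:1807.00978, 2018.

Sergey Bobkov, Alexey Naumov, and Vladimir Ulyanov. Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv:2012.10747, 2020.

Friedrich Götze, Alexey Naumov, Vladimir Spokoiny, and Vladimir Ulyanov. Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli*, 25(4A):2538–2563, 2019.

Alexey Kroshnin, Vladimir Spokoiny, and Alexandra Suvorikova. Statistical inference for Bures–Wasserstein barycenters. *The Annals of Applied Probability*, 31(3):1264–1298, 2021a.

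[KSS] Alexey Kroshnin, Vladimir Spokoiny, and Alexandra Suvorikova. Multiplier bootstrap for Bures–Wasserstein barycenters. arXiv:2111.12612, original version, 2021b.

[KSS′] Alexey Kroshnin, Vladimir Spokoiny, and Alexandra Suvorikova. Revised version of arXiv:2111.12612, also listed as *Generalized bootstrap in the Bures–Wasserstein space*.

Fumio Kubo and Tsuyoshi Ando. Means of positive linear operators. *Mathematische Annalen*, 246:205–224, 1980.

Dmitrii Ostrovskii and Francis Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15(1):326–391, 2021.

Martin Raič. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, 25(4A):2824–2853, 2019.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX A: THE GAUSSIAN ASSUMPTIONS MUST MATCH THE DISTANCE

This appendix is not used in the proofs above. It shows that Theorem 4.2 of [KSS] fails if $(Z)$ and $(\hat Z)$ are imposed only with $\boldsymbol L=\hat{\boldsymbol L}=\boldsymbol I$. That theorem has absolute constants, so $P$ may depend on $n$.

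Fix a small $\tau>0$. Let $\sigma_i$ be random signs and let $\zeta_i\sim\mathrm{Be}(1/n)$, all independent. Take the weights uniform on $\{0,2\}$, and define the data by
$$S_i^{1/2}=\operatorname{diag}\Big(1+\tau^3\sigma_i,\ \tau^2\big(1+\sqrt n(\zeta_i-1/n)\big)\Big).$$
For diagonal matrices, $d_{\mathrm B}$ is the Frobenius distance between the square roots, and a barycenter is the square of the weighted mean of the square roots. Hence
$$Q_*=\operatorname{diag}(1,\tau^4),\qquad T_i=\operatorname{diag}\big(\tau^3\sigma_i,\sqrt n(\zeta_i-1/n)\big).$$
For diagonal $X$ we have $\boldsymbol F^{-1}X=2Q_*X$ and $\hat{\boldsymbol F}^{-1}X=2Q_nX$.

Let $n\to\infty$. The count $N=\sum_i\zeta_i$ tends in law to $\mathrm{Po}(1)$. In each world, the linear statistic with $\boldsymbol L=\hat{\boldsymbol L}=\boldsymbol I$ and the statistic $\sqrt n\,d_{\mathrm B}$ have the respective limit laws
$$2\tau^3\sqrt{g^2+\tau^2J^2}\qquad\text{and}\qquad\tau^2\sqrt{\tau^2g^2+J^2}.\tag{A.1}$$
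Here $g$ is standard normal and independent of $J$. In the real world $J=N-1$. In the bootstrap world $N$ is fixed and $J$ is a sum of $N$ random signs. The limits of $\|Z\|_F$ and $\|\hat Z\|_F$ are given by the first expression in (A.1), with $J$ replaced by a centred Gaussian variable of the same variance. All these limit laws are continuous.

*The printed bound tends to zero.* For fixed $\tau$, the operators $\boldsymbol F^{\pm1}$ stay bounded and $\boldsymbol\Sigma$ tends to an operator of rank two. So all coefficients in the theorem stay bounded, and its smallness threshold stays bounded away from zero.

As $\mathbb E\operatorname{tr}S$ is bounded, (2.5) and Chebyshev's inequality give $r_n,r_u\to0$ in probability. Thus $(T)$, $(F)$, $(\hat T)$ and $(\hat F)$ hold with all $\varepsilon$, $\delta$ and $\alpha$ tending to zero. On $\{N=1\}$ we have $\boldsymbol\Sigma_n-\boldsymbol\Sigma\to0$, so $(\Sigma)$ holds with $\varepsilon_\Sigma\to0$ and $\delta_\Sigma\to1-e^{-1}$.

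Now let $\tau\to0$. After division by $2\tau^3$, the first law in (A.1) and its Gaussian counterpart both tend to the law of $|g|$. Hence the Frobenius versions of $(Z)$ and $(\hat Z)$ hold with $\Delta_Z,\Delta_{\hat Z},\alpha_{\hat Z}\to0$. The printed theorem would give $\mathcal D=o(1)$ with probability at least $e^{-1}-o(1)$.

*The bootstrap error does not tend to zero.* After division by $\tau^2$, the second law in (A.1) tends to that of $|J|$. In the real world this law gives mass at least $e^{-1}$ to each of the points $0$ and $1$. In the bootstrap world $J$ has the parity of $N$, so one of these points has mass zero. Therefore $\mathcal D\ge1/(2e)-o(1)$ with probability tending to one, a contradiction.
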